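\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ess}{\mathcal{S}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\lp}{\mathrm{lp}}
\newcommand{\opt}{\mathtt{opt}}

\begin{document}

\title{On the Integrality Gaps of Priority and\\ Column-restricted Tree Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In the priority tree cover problem (PTC), the edges of a rooted tree
  must be covered by descending paths, and a path may cover an edge only
  if its priority is high enough. Chakrabarty, Grant and K\"onemann
  introduced PTC as a step towards the column-restricted, or capacitated,
  tree cover problem. They announced a lower bound of
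  $e/(e-1)\approx 1.582$ on the integrality gap of its canonical LP.

  We raise this bound to $4/(3-\ln 2)>1.733$ for PTC with general costs.
  We also show that the knapsack cover LP for column-restricted tree
  cover with general costs has gap at least $40/19$. The factor $2$ that
  this LP achieves for a single knapsack therefore does not extend to
  trees.

  In the other direction, we bound the gap of PTC by $4.72$ for general
  costs, where an unspecified constant was known, and by $2$ for unit
  costs, where Chakrabarty et al.\ proved $6$.
\end{abstract}

\section{Introduction}

In a {\em tree cover} problem we have a rooted tree $T=(V,E)$ and a
collection $\ess$ of {\em segments}. A segment $j$ is a path that
descends from a vertex to one of its proper descendants, and it has a
cost $c_j\ge 0$. In the basic version we look for a cheapest set of
segments whose union is $E$. The edge--segment incidence matrix is
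totally unimodular, so the natural LP for this version is integral.
Chakrabarty, Grant and K\"onemann~\cite{CGK} used tree cover as the
running example in their study of what happens to a covering problem
when priorities or capacities are added. This paper is about the two
problems that result.

\medskip\noindent
{\bf Priority Tree Cover (PTC):}
Every edge $e$ has a priority demand $\pi_e$, and every segment $j$ has a
priority supply $s_j$. Segment $j$ {\em covers} $e$ if $e\in j$ and
$s_j\ge\pi_e$, and we want a cheapest set of segments that covers all
edges. For $x\in\mathbb{R}_+^{\ess}$, write $x(e)$ for the sum of $x_j$
over the segments $j$ that cover $e$. The canonical LP is
\begin{equation}\tag{P}\label{lp:ptc}
  \min\{c^Tx \;:\; x(e)\ge 1 \text{ for all } e\in E,\ x\ge 0\}.
\end{equation}
The case in which $T$ is a path rooted at one end is {\em priority line
cover} (PLC).

\medskip\noindent
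{\bf Column-restricted Tree Cover:}
Here supplies add up. Every edge has a demand $b_e$, each segment can be
bought at most once, and the supplies of the bought segments that contain
$e$ must sum to at least $b_e$. For $F\subseteq\ess$ let
$b^F_e=\max\{0,\,b_e-\sum_{j\in F:\,e\in j}s_j\}$. The relaxation used
in~\cite{CGK} is the {\em knapsack cover} LP
\begin{equation}\tag{KC}\label{lp:kc}
  \min\Big\{c^Tx \;:\;
  \sum_{j\notin F:\,e\in j}\min\{s_j,b^F_e\}\,x_j\ge b^F_e
  \ \text{ for all } e\in E,\ F\subseteq\ess;\ \ 0\le x\le 1\Big\}.
\end{equation}

The {\em integrality gap} of either LP is the least $\beta$ such that, on
every feasible instance, the integral optimum is at most $\beta$ times
the LP optimum. The main theorem of~\cite{CGK} bounds the gap of
\eqref{lp:kc} by $24+8\omega$, where $\omega$ is the gap of
\eqref{lp:ptc}. The authors conjectured that $\omega$ is a constant, and
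this was later confirmed~\cite{CGKS}. We ask how small the two constants
can be. The known lower bounds suggest $e/(e-1)$ for \eqref{lp:ptc} and
$2$ for \eqref{lp:kc}. We show that both gaps are strictly larger.
Section~\ref{sec:results} states the results, after a review of earlier
work.

\subsection{Related work}

Chakrabarty et al.~\cite{CGK} place the gap of PLC between $3/2$ and $2$,
and they solve PLC exactly by dynamic programming. For PTC they prove
APX-hardness, give a $2$-approximation that is analysed against the
integral optimum, and bound the gap by $6$ for unit costs. They also
state a lower bound of $e/(e-1)$ on the gap of PTC. We know of no larger
one.

Chan, Grant, K\"onemann and Sharpe~\cite{CGKS} obtained a constant upper
bound for general costs by refining the quasi-uniform sampling method of
Varadarajan~\cite{Va}. Their result covers all network matrices and is
stated as $O(1)$. Bansal, Krishnaswamy and Saha~\cite{BKS} showed that,
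for general set systems, priorities can raise the gap by more than any
constant factor.

Carr et al.~\cite{CFLP} showed that knapsack cover inequalities give a
factor of $2$ for the minimum knapsack problem, which is the case of a
single edge, and this factor is well known to be tight. On a line,
column-restricted cover is also called UFP-cover. It has a
$4$-approximation due to Bar-Noy et al.~\cite{BBFNS}; see Cheung et
al.~\cite{CMSV} for a treatment through the knapsack cover LP. A recent
preprint~\cite{TwoH} obtains a factor of $2$ on lines with at most two
distinct supplies per edge. As far as we know, no gap larger than $2$ has
been shown for \eqref{lp:kc} on lines or on rooted trees.

Weighted tree augmentation is a close relative of PTC. Traub and
Zenklusen approximate it within $1+\ln 2+\varepsilon$~\cite{TZ1} and
$3/2+\varepsilon$~\cite{TZ2}, and a recent preprint~\cite{CutLP} bounds
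the gap of its cut LP below $2$. The latter cuts links into pieces by
keeping only the first unit of coverage on each edge. Our bound for unit
costs uses a truncation of the same kind.

Two ingredients of our main construction are familiar. One is a staircase
of segments that share one edge and have one private edge each. Such
staircases are used by Cardinal et al.~\cite{CKMPUV} in colouring
problems for bottomless rectangles, and nesting them gives the hypergraph
of sibling sets and root--leaf paths of Pach, Tardos and
T\'oth~\cite{PTT}. The other is the triangle example for vertex cover.

\subsection{Statement of Results and Techniques}\label{sec:results}

\paragraph{Lower bounds.}
Our main result is the following.

\begin{theorem}\label{thm:lb}
  The integrality gap of \eqref{lp:ptc} for PTC with general costs is at
  least $\frac{4}{3-\ln 2}>1.733$.
\end{theorem}

In particular, no rounding of \eqref{lp:ptc} can reach either of the two
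ratios of Traub and Zenklusen, since $1+\ln 2<1.694$.

The idea is to let the fractional solution cover some edges only
partially. Such an edge is then replaced by a sub-instance, which we call
a {\em probe}. The probe supplies the missing fractional coverage, and it
charges a penalty to any integral solution that leaves the original edge
uncovered. A naive probe costs the LP more than the partial coverage
saves. We therefore build probes that themselves have a large gap, and
these again contain partially covered edges. This gives a recursive
inequality for the price of a probe. The inequality is consistent only if
the gap is at least $4/(3-\ln 2)$.

Our second lower bound comes from a single example on a tree with $17$
edges.

\begin{theorem}\label{thm:kc}
  The integrality gap of \eqref{lp:kc} for column-restricted tree cover
  is at least $40/19>2.1$, even when all costs lie in $\{1,2,4\}$.
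\end{theorem}

\paragraph{Upper bounds.}
The next two theorems limit how much further lower bounds for PTC can go.

\begin{theorem}\label{thm:ub}
  The integrality gap of \eqref{lp:ptc} for PTC with general costs is at
  most $\frac74\left(1+2\ln\frac73\right)<4.72$.
\end{theorem}

The proof partitions the tree into paths, guided by the fractional
solution, and applies the bound of~\cite{CGK} for PLC to each path. It
also shows that the $2$-approximation algorithm of~\cite{CGK} is within a
factor $4.72$ of the LP optimum. Substituting $\omega<4.72$ into their
main theorem bounds the gap of \eqref{lp:kc} by $62$.

\begin{theorem}\label{thm:unit}
  The integrality gap of \eqref{lp:ptc} for PTC with unit costs is at
  most $2$.
\end{theorem}

\section{General Framework for Lower Bounds}\label{sec:frame}

Throughout this section and Section~\ref{sec:lb}, $\beta$ denotes the
integrality gap of \eqref{lp:ptc}. It is finite by Theorem~\ref{thm:ub}.
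We allow rational costs and real priorities. This does not change
$\beta$, because costs can be scaled and priorities can be replaced by
their ranks.

We will often {\em contract} a set of edges. The segments that do not
vanish remain descending paths, and they cover the same remaining edges
as before. Contraction therefore just deletes constraints, and the result
is again a PTC instance.

\subsection{Probes and their Price}

A {\em spine} of a rooted tree is a non-empty path that descends from the
root. For $\delta\ge0$, a {\em $\delta$-probe} $P$ consists of a feasible
PTC instance, a spine, and a vector $x\ge 0$ such that
\[
  x(e)\ge\delta \ \text{ for every edge on the spine,}\qquad
  x(e)\ge 1 \ \text{ for every other edge.}
\]
Let $\lp(P)=c^Tx$. Let $\opt_0(P)$ be the least cost of a set of segments
that covers all edges off the spine, and let $\opt_1(P)$ be the least
cost of a set that covers all edges. The {\em value} of $P$ is
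\[
  \val(P)=\min\{\opt_0(P),\ \opt_1(P)-1\}.
\]
Thus an integral solution spends at least $\val(P)$ inside the probe if
the spine is covered from outside, and at least $\val(P)+1$ if it gets no
such help. Define the {\em price} of $\delta$ as
\[
  \psi(\delta)=\inf\{\beta\cdot\lp(P)-\val(P)\;:\;
  P \text{ is a $\delta$-probe}\}.
\]

\begin{lemma}\label{lem:basic}
  For all $\delta\ge0$ we have $0\le\psi(\delta)\le\beta\delta$. In
  particular, $\psi(0)=0$.
\end{lemma}
\begin{proof}
  Contract the spine of a probe $P$. The resulting instance has integral
  optimum $\opt_0(P)$, and $x$ is feasible for its LP. Hence
  $\val(P)\le\opt_0(P)\le\beta\cdot\lp(P)$.

  For the upper bound, take a single edge as the whole tree and as the
  spine. Cover it by one segment $j$ of cost $1$, and put $x_j=\delta$.
  This probe has $\lp=\delta$ and $\val=0$.
\end{proof}

\subsection{Composing Probes}

A {\em frame} is a PTC instance with integer priorities, together with a
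spine, a vector $x\ge0$, and a partition of the edges into {\em hard} and
{\em soft} edges. All spine edges are soft, and each soft edge $e$ carries
a number $\delta_e\ge0$. We call it a {\em $\delta$-frame} if
\begin{align*}
  x(e)&\ge 1 &&\text{for every hard edge,}\\
  x(e)+\delta_e&\ge 1 &&\text{for every soft edge off the spine,}\\
  x(e)+\delta_e&\ge \delta &&\text{for every edge on the spine.}
\end{align*}
An integral solution of a frame must cover the hard edges, and it pays a
unit penalty for a soft edge that it misses. For a set $S$ of segments
that covers all hard edges, put
\begin{align*}
  \mathrm{cost}_0(S)&=c(S)+|\{\text{soft edges off the spine not covered by } S\}|,\\
  \mathrm{cost}_1(S)&=c(S)+|\{\text{soft edges not covered by } S\}|.
\end{align*}
The next lemma enforces these penalties with probes.

\begin{lemma}\label{lem:compose}
  Consider a $\delta$-frame and rationals $u$ and $v>0$. Suppose that
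  $\mathrm{cost}_0(S)\ge u$ and $\mathrm{cost}_1(S)\ge u+v$ for every set
  $S$ that covers the hard edges. Then
  \[
    v\,\psi(\delta)\ \le\ \beta\, c^Tx-u+\sum_{e\text{ soft}}\psi(\delta_e).
  \]
\end{lemma}
\begin{proof}
  Choose an arbitrary $\delta_e$-probe $P_e$ for every soft edge $e$. We
  combine the frame and these probes into a $\delta$-probe $P$.

  \paragraph{Step 1: Splicing.}
  Replace each soft edge $e$ by the tree of $P_e$. The root of that tree
  is identified with the upper end of $e$, and the lower end of its spine
  with the lower end of $e$. A frame segment that contained $e$ now runs
  along the spine of $P_e$. Apply one strictly increasing map to all
  demands and supplies of $P_e$ so that they lie in the open interval
  $(\pi_e-1,\pi_e)$. The covering relation is then as follows.
  \begin{itemize}
  \item[(a)] A segment of $P_e$ covers the edges of $P_e$ that it covered
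    before, and nothing else.
  \item[(b)] A frame segment covers the hard edges that it covered
    before. It contains no edge of $P_e$ off the spine of $P_e$.
  \item[(c)] A frame segment covers the whole spine of $P_e$ if it
    covered $e$, and no edge of that spine otherwise.
  \end{itemize}
  For (c), note that the supply of a frame segment is an integer, so it
  is either at least $\pi_e$ or at most $\pi_e-1$.

  The spine of $P$ is the union of the spines of those $P_e$ for which
  $e$ lies on the spine of the frame. The fractional solution of $P$ is
  the concatenation of $x$ and the fractional solutions of all $P_e$. By
  (a) and (c), it covers each spine edge of $P_e$ to extent at least
  $x(e)+\delta_e$. All remaining edges are covered to extent at least
  $1$. The instance is feasible because each $P_e$ is. So $P$ is a
  $\delta$-probe, and $\lp(P)=c^Tx+\sum_e\lp(P_e)$.

  \paragraph{Step 2: Bounding integral solutions.}
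  Let $C$ be a set of segments that covers all edges off the spine of
  $P$. Let $S$ be its frame segments, and let $C_e$ be its segments from
  $P_e$. By (a), $S$ covers the hard edges. By (b), $C_e$ covers all
  edges of $P_e$ off the spine of $P_e$, so $c(C_e)\ge\val(P_e)$.

  Suppose that a soft edge $e$ is off the spine of the frame and is not
  covered by $S$. Then by (c), $C_e$ covers all of $P_e$, and
  $c(C_e)\ge\val(P_e)+1$. Summing over $e$ gives
  \[
    c(C)\ \ge\ \mathrm{cost}_0(S)+\sum_e\val(P_e)\ \ge\ u+\sum_e\val(P_e).
  \]
  If $C$ covers the spine of $P$ too, then the extra unit is paid for
  every soft edge that $S$ misses. In that case
  \[
    c(C)\ \ge\ \mathrm{cost}_1(S)+\sum_e\val(P_e)\ \ge\ u+v+\sum_e\val(P_e).
  \]

  \paragraph{Step 3: Scaling.}
  Divide all costs in $P$ by $v$. By Step 2, the scaled probe has value
  at least $(u+\sum_e\val(P_e))/v$. Therefore
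  \[
    v\,\psi(\delta)\ \le\ \beta\,c^Tx-u+
    \sum_e\big(\beta\cdot\lp(P_e)-\val(P_e)\big).
  \]
  Taking the infimum over each $P_e$ proves the lemma.
\end{proof}

\section{Priority tree cover}

We first prove Theorem~\ref{thm:lb} by applying Lemma~\ref{lem:compose}
to one family of frames. We then prove the two upper bounds, which do not
depend on Section~\ref{sec:frame}.

\subsection{Canonical LP relaxation: Lower Bound}\label{sec:lb}

Fix an integer $n\ge2$ and numbers $\delta\ge0$ and $\tau\in[0,1/2]$. The
tree of our frame is a path. Starting at the root, its edges are
\[
  f_1,\ f_2,\ \ldots,\ f_{2n},\ g_0,\ g_1,\ g_2,
\]
and their demands are
\[
  \pi_{f_i}=i,\qquad \pi_{g_0}=1,\qquad \pi_{g_1}=n+1,\qquad \pi_{g_2}=1.
\]
The spine is $f_1,\ldots,f_{2n}$, and $g_0$ is the only hard edge. We put
$\delta_{f_i}=\delta$ and $\delta_{g_1}=\delta_{g_2}=\tau$. There are
$2n+1$ segments, each of cost $1$.

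\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c|c}
  segment & contains & supply & covers & $x$-value\\ \hline
  $k_i$, \ $1\le i\le n$ & $f_i$ through $g_2$ & $i$ & $f_i,\ g_0,\ g_2$ & $1/(2n)$\\
  $k_i$, \ $n< i\le 2n$ & $f_i$ through $g_1$ & $i$ & $f_i,\ g_0,\ g_1$ & $1/(2n)$\\
  $k^*$ & $g_1,\ g_2$ & $2n$ & $g_1,\ g_2$ & $1/2-\tau$
\end{tabular}
\end{center}

To check the fourth column, note that $k_i$ contains $f_h$ only if
$h\ge i$, and has enough supply for it only if $h\le i$. So on the spine
the $k_i$ form a staircase in which each has a private edge. On
$g_0,g_1,g_2$, the lower half of the $k_i$, the upper half, and $k^*$
behave like the three vertices of a triangle.

\begin{lemma}\label{lem:rec}
  For all integers $n\ge2$, all $\delta\ge0$ and all $\tau\in[0,1/2]$,
  \[
    (2n-2)\,\psi\Big(\delta+\frac1{2n}\Big)\ \le\
    2n\,\psi(\delta)+2\,\psi(\tau)+\beta\Big(\frac32-\tau\Big)-2 .
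  \]
\end{lemma}
\begin{proof}
  We have $x(g_0)=1$, $x(g_1)=x(g_2)=1-\tau$ and $x(f_i)=1/(2n)$. The
  frame is therefore a $(\delta+\frac1{2n})$-frame, and
  $c^Tx=3/2-\tau$.

  Let $S$ cover $g_0$, so that $S$ contains some $k_i$. If $S=\{k_i\}$,
  then $S$ misses one of $g_1$ and $g_2$. Otherwise $|S|\ge2$. In both
  cases $\mathrm{cost}_0(S)\ge2$. For each $i$, either $k_i\in S$ or
  $f_i$ is not covered, so $\mathrm{cost}_1(S)\ge 2n$. Now apply
  Lemma~\ref{lem:compose} with $u=2$ and $v=2n-2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lb}]
  Let $n\ge 3$ and $m=\lfloor (n-1)\ln2\rfloor$, so that $1\le m\le n$.
  Put
  \[
    \tau=\frac m{2n},\qquad
    \lambda=\Big(\frac n{n-1}\Big)^m,\qquad
    \eta=\frac\beta2\Big(\frac32-\tau\Big)-1,\qquad
    w=\psi(\tau)+\eta .
  \]
  Then $1<\lambda\le \exp(m/(n-1))\le2$. We will show that $\eta\ge 0$.

  Lemma~\ref{lem:rec} says that
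  $(n-1)\,\psi(\delta+\frac1{2n})\le n\,\psi(\delta)+w$. Equivalently,
  \[
    \psi\Big(\delta+\frac1{2n}\Big)+w\ \le\
    \frac n{n-1}\,\big(\psi(\delta)+w\big).
  \]
  Apply this for $\delta=0,\frac1{2n},\ldots,\frac{m-1}{2n}$. Since
  $\psi(0)=0$, we get $\psi(\tau)+w\le\lambda w$. By
  Lemma~\ref{lem:basic}, $\psi(\tau)$ is finite and non-negative.
  Substituting $w=\psi(\tau)+\eta$ and rearranging gives
  \[
    (\lambda-1)\,\eta\ \ge\ (2-\lambda)\,\psi(\tau)\ \ge\ 0 .
  \]
  Hence $\eta\ge0$, which means that
  \[
    \beta\ \ge\ \frac{2}{3/2-\tau}\ =\ \frac4{3-m/n}.
  \]
  The theorem follows because $m/n\to\ln2$ as $n\to\infty$.
\end{proof}

The smallest frame already beats $e/(e-1)$, and for it the instances are
easy to write down.

\begin{example}
  Take $n=2$, $\delta=0$ and $\tau=1/4$. Let $P_0$ be the one-edge
  $\frac14$-probe from the proof of Lemma~\ref{lem:basic}. To obtain
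  $P_{t+1}$, splice a copy of $P_t$ into each of $g_1$ and $g_2$, splice
  the one-edge $0$-probe into each $f_i$, and halve all costs. Then
  $\lp(P_{t+1})=\lp(P_t)+5/8$ and $\val(P_{t+1})\ge\val(P_t)+1$.
  Contracting the spine of $P_t$ gives an instance with integral optimum
  at least $t$ and a fractional solution of cost at most $5t/8+1/4$. The
  ratio of these bounds tends to $8/5$.
\end{example}

\subsection{Canonical LP relaxation: Upper Bound for General Costs}

Both upper bounds start from the same normalization. Let $x$ be a
rational optimal solution of \eqref{lp:ptc}, and let $q$ be a positive
multiple of $7$ such that $qx$ is integral. Replace each segment $j$ by
$qx_j$ copies, and call the new collection $\ess$ again. Every edge is
now covered by at least $q$ segments, and $c(\ess)=q\,c^Tx$. Sort $\ess$
by non-increasing supply, and call $k$ {\em higher} than $j$ if it comes
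earlier in this order. Let $t_k$ be the edge of $k$ closest to the root.

We use the following result of~\cite[Theorem 3]{CGK}: if $z$ is feasible
for the canonical LP of a PLC instance, then that instance has a cover of
cost at most $2c^Tz$.

\begin{proof}[Proof of Theorem \ref{thm:ub}]
  Let $r=4q/7$. We construct $r$ covers, one for each of $r$ colours, and
  bound their total cost. Each cover partitions the tree into paths. It
  buys one segment that runs along each path, and it solves a PLC
  instance for the edges that this segment misses.

  \paragraph{Step 1: Colouring the segments.}
  Process the edges from the root downwards. When we reach $e$, some of
  the segments containing $e$ may already be coloured. These also contain
  the parent edge of $e$, and they were coloured no later than at that
  edge. By induction, their colours are distinct. Give the missing
  colours, one each, to the highest uncoloured segments that contain $e$.
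  There are enough of these, since $q\ge r$. A segment keeps its colour
  once it has one.

  For a coloured segment $j$, let $e_j$ be the edge at which it was
  coloured. Let $E_j$ be the part of $j$ from $e_j$ down to its lower
  end. The procedure guarantees two properties.
  \begin{itemize}
  \item[(i)] For each colour, the paths $E_j$ of that colour partition
    $E$.
  \item[(ii)] If $k$ is higher than a coloured segment $j$ and contains
    $e_j$, then $k$ is coloured and $e_j\in E_k$.
  \end{itemize}
  For an edge $t\in E_j$, let $a_j(t)$ be the number of coloured segments
  $k$ that are higher than $j$ and have $t\in E_k$. By (i), a fixed edge
  $t$ lies in exactly $r$ of the paths $E_j$. Over these, $a_j(t)$ takes
  each of the values $0,1,\ldots,r-1$ once.

  \paragraph{Step 2: Covering one path.}
  Fix a coloured segment $j$, and define
  \[
    z^j_k=\begin{cases}
      \dfrac1{q-a_j(t_k)} & \text{if } t_k\in E_j,\\[2mm]
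      0 & \text{otherwise.}
    \end{cases}
  \]

  \begin{claim}
    If $e\in E_j$ is not covered by $j$, then $z^j(e)\ge1$.
  \end{claim}
  \begin{proof}
    Every segment that covers $e$ has supply at least $\pi_e>s_j$, so it
    is higher than $j$. Let $O$ be the set of segments that cover $e$ and
    contain $e_j$. By (ii), each $k\in O$ is coloured, and $E_k$ contains
    the whole path from $e_j$ to $e$. Hence $|O|\le a_j(t)<q$ for every
    edge $t$ of that path.

    If $k\notin O$ covers $e$, then $t_k$ lies on this path, and so
    $z^j_k\ge1/(q-|O|)$. There are at least $q-|O|$ such segments.
  \end{proof}

  Restrict all segments to $E_j$ and contract the edges that $j$ covers.
  By the claim, $z^j$ is feasible for the resulting PLC instance.
  Together with $j$, this gives a cover of $E_j$ of cost at most
  $c_j+2c^Tz^j$.

  \paragraph{Step 3: Averaging over the colours.}
  By the last observation in Step 1, every segment $k$ satisfies
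  \[
    \sum_{j\text{ coloured}}z^j_k\ =\ \sum_{a=0}^{r-1}\frac1{q-a}
    \ \le\ \ln\frac q{q-r}\ =\ \ln\frac73 .
  \]
  The covers from Step 2 therefore cost at most
  $(1+2\ln\frac73)\,c(\ess)$ in total. By (i), the covers that belong to
  one colour together cover $T$. For the cheapest colour, their costs sum
  to at most $\frac qr(1+2\ln\frac73)\,c^Tx$, and $q/r=7/4$.
\end{proof}

The $2$-approximation algorithm of~\cite{CGK} solves PLC exactly on every
descending path, and then finds a cheapest way to cover $T$ by such
paths. The partition given by the cheapest colour is one of its options.
Its output thus costs at most $4.72$ times the optimum of
\eqref{lp:ptc}.

\subsection{Canonical LP relaxation: Upper Bound for Unit Costs}

\begin{proof}[Proof of Theorem \ref{thm:unit}]
  Use the normalization above, so that $|\ess|=q\sum_jx_j$. Let $W(e)$
  consist of the $q$ highest segments that contain $e$. All of them cover
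  $e$. A {\em piece} of a segment $j$ is a maximal subpath of $j$ whose
  edges $e$ all have $j\in W(e)$. Every edge lies in exactly $q$ pieces.

  We claim that there are at most $2|\ess|$ pieces. At most $|\ess|$
  pieces reach the lower end of their segment. Any other piece of a
  segment $j$ ends at an edge $e$ that has a child edge $e'\in j$ with
  $j\in W(e)\setminus W(e')$.

  Fix $e'$ and its parent edge $e$. Let $D$ be the set of segments that
  contain both edges, and let $\nu(e')$ be the number of segments $k$
  with $t_k=e'$. The sets $W(e)\cap D$ and $W(e')\cap D$ are both
  prefixes of $D$ in our order. The first has size at most $q$, and the
  second has size at least $q-\nu(e')$. So at most $\nu(e')$ segments of
  $D$ lie in $W(e)\setminus W(e')$. The claim follows because
  $\sum_{e'}\nu(e')\le|\ess|$.

  Regard the pieces as the segments of a tree cover instance without
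  priorities. Giving each piece the value $1/q$ is a fractional solution
  of total value at most $2\sum_jx_j$. By total unimodularity, some set
  of at most $2\sum_jx_j$ pieces contains every edge. The segments to
  which these pieces belong form a priority tree cover.
\end{proof}

\section{Column-restricted tree cover}

We now prove Theorem~\ref{thm:kc}. The gap of $2$ for a single knapsack
comes from items that are slightly smaller than the demand: the LP pays
for one of them, while an integral solution needs two. Our example has
this effect on every edge. One edge forces the purchase of two expensive
segments. These could replace cheaper segments elsewhere, but only if a
third expensive segment is bought as well.

\medskip\noindent
{\bf\em The instance.}
Let $R\ge20$ be an integer. The tree consists of a path
$e_1,\ldots,e_9$ descending from the root, and eight leaf edges
$l_1,\ldots,l_8$ attached to the lower end of $e_9$. The demands are
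\[
  b_{e_i}=R^{2i}+R^{2i-1}\quad(1\le i\le 9),\qquad
  b_{l_i}=b_{e_i}\quad(1\le i\le8).
\]
There are $R$ identical segments of each of the following $17$ types. The
last column will be used to define the fractional solution.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c|c|c}
  type & contains & supply & cost & mass\\ \hline
  $G_i$, \ $1\le i\le 8$ & $e_i,\ldots,e_9,\ l_i$ & $R^{2i}$ & $1$ & $7/8$\\
  $N_i$, \ $1\le i\le 8$ & $e_9,\ l_i$ & $R^{18}$ & $2$ & $1/8$\\
  $M$ & $e_1,\ldots,e_8$ & $R^{18}$ & $4$ & $1/8$
\end{tabular}
\end{center}

Buying two segments of each type is feasible.

\begin{lemma}\label{lem:kcint}
  Every feasible integral solution costs at least $20$.
\end{lemma}
\begin{proof}
  Suppose that a feasible solution costs less than $20$. Then it has at
  most $19$ segments. For each $i\le9$, its segments of types $G_h$ with
  $h<i$ have total supply at most $19R^{2i-2}<R^{2i-1}$. This has two
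  consequences. Edge $e_9$ needs at least two segments of the types
  $N_1,\ldots,N_8$. For $i\le8$, edge $e_i$ needs two segments of type
  $G_i$ or one of type $M$. Directly from the table, edge $l_i$ needs two
  segments of type $G_i$ or one of type $N_i$.

  Let $k$ be the number of indices $i$ for which fewer than two segments
  of type $G_i$ are bought. If $k=0$, the cost is at least $16+4=20$. If
  $k\ge1$, the solution has a segment of type $M$, and a segment of type
  $N_i$ for each of these $k$ indices. Its cost is then at least
  $2(8-k)+2k+4=20$. Both cases contradict our assumption.
\end{proof}

\begin{lemma}\label{lem:kcfrac}
  The LP \eqref{lp:kc} has a feasible solution of cost
  $\frac{19}2\cdot\frac{R+1}{R-1}$.
\end{lemma}
\begin{proof}
  Let $\rho=(R+1)/(R-1)$. For a segment $j$ whose type has mass $\mu$,
  put $x_j=\rho\mu/R$. Then $x_j\le\rho/R\le1$, and the cost is
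  $\rho\,(7+2+\frac12)$.

  For each edge we single out some {\em main} segments that contain it.
  For $i\le8$, the main segments of $e_i$ are those of types $G_i$ and
  $M$, and the main segments of $l_i$ are those of types $G_i$ and $N_i$.
  The main segments of $e_9$ are those of types $N_1,\ldots,N_8$. In each
  case the main segments of $e$ have total $x$-value $\rho$, and each of
  them has supply at least $b_e/(1+1/R)\ge b_e/2$.

  Fix an edge $e$ and a set $F\subseteq\ess$. If $F$ contains two main
  segments of $e$, then $b^F_e=0$ and the constraint is trivial.
  Otherwise the main segments outside $F$ have total $x$-value at least
  $\rho(1-1/R)=1+1/R$. Since $b^F_e\le b_e$, each of them has coefficient
  $\min\{s_j,b^F_e\}\ge b^F_e/(1+1/R)$. The constraint for $e$ and $F$
  follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kc}]
  By Lemmas~\ref{lem:kcint} and~\ref{lem:kcfrac}, the gap is at least
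  $\frac{40}{19}\cdot\frac{R-1}{R+1}$ for every integer $R\ge20$. Let
  $R\to\infty$.
\end{proof}

\section{Concluding Remarks}

For general costs, the gap of the canonical LP for PTC lies between
$4/(3-\ln2)$ and $4.72$. These bounds do not meet. We expect the true
value to be much closer to the lower one, but we do not know whether it
is at most $2$, as it is for unit costs. Lemma~\ref{lem:compose} applies
to any frame, so other frames may improve Theorem~\ref{thm:lb}.

Both of our lower bounds use non-uniform costs and trees that branch.
They do not decide whether the gap of PLC exceeds $3/2$, or whether the
gap of the knapsack cover LP exceeds $2$ on a line.

\begin{thebibliography}{99}

\bibitem{BKS}
N.~Bansal, R.~Krishnaswamy, and B.~Saha.
\newblock On capacitated set cover problems.
\newblock In {\em Proc.\ APPROX}, 2011.

\bibitem{BBFNS}
A.~Bar-Noy, R.~Bar-Yehuda, A.~Freund, J.~Naor, and B.~Schieber.
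\newblock A unified approach to approximating resource allocation and
scheduling.
\newblock {\em J.~ACM}, 48(5), 2001.

\bibitem{CKMPUV}
J.~Cardinal, K.~Knauer, P.~Micek, D.~P\'alv\"olgyi, T.~Ueckerdt, and
N.~Varadarajan.
\newblock Colouring bottomless rectangles and arborescences.
\newblock arXiv:1912.05251, 2019.

\bibitem{CFLP}
R.~D. Carr, L.~K. Fleischer, V.~J. Leung, and C.~A. Phillips.
\newblock Strengthening integrality gaps for capacitated network design
and covering problems.
\newblock In {\em Proc.\ SODA}, 2000.

\bibitem{CGK}
D.~Chakrabarty, E.~Grant, and J.~K\"onemann.
\newblock On column-restricted and priority covering integer programs.
\newblock In {\em Proc.\ IPCO}, 2010. Full version arXiv:1003.1507.

\bibitem{CGKS}
T.~M. Chan, E.~Grant, J.~K\"onemann, and M.~Sharpe.
\newblock Weighted capacitated, priority, and geometric set cover via
improved quasi-uniform sampling.
\newblock In {\em Proc.\ SODA}, 2012.

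\bibitem{CMSV}
M.~Cheung, J.~Mestre, D.~B. Shmoys, and J.~Verschae.
\newblock A primal-dual approximation algorithm for min-sum
single-machine scheduling problems.
\newblock {\em SIAM J.\ Discrete Math.}, 31(2), 2017.

\bibitem{PTT}
J.~Pach, G.~Tardos, and G.~T\'oth.
\newblock Indecomposable coverings.
\newblock {\em Canad.\ Math.\ Bull.}, 52(3), 2009.

\bibitem{TZ1}
V.~Traub and R.~Zenklusen.
\newblock A better-than-2 approximation for weighted tree augmentation.
\newblock In {\em Proc.\ FOCS}, 2021.

\bibitem{TZ2}
V.~Traub and R.~Zenklusen.
\newblock Local search for weighted tree augmentation and Steiner tree.
\newblock In {\em Proc.\ SODA}, 2022.

\bibitem{Va}
K.~Varadarajan.
\newblock Weighted geometric set cover via quasi-uniform sampling.
\newblock In {\em Proc.\ STOC}, 2010.

\bibitem{CutLP}
The cut LP for weighted tree augmentation has integrality gap below two.
\newblock Preprint, arXiv:2612.37529, 2026.

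\bibitem{TwoH}
A 2-approximation for UFP-cover with at most two heights per edge.
\newblock Preprint, arXiv:2612.46229.

\end{thebibliography}

\end{document}
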